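# Greedy Learning at the Entropy Rate With Nearly Linear Work and Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relaxed greedy algorithms need little work per step and little memory, but their general guarantee is an error of order $k^{-1/2}$ after $k$ steps, however smooth the dictionary is. The orthogonal greedy algorithm converges at the rate $k^{-1/2-\alpha}$ of the entropy numbers of the dictionary's convex hull, at the price of $k^2$ vector operations. We show that the two advantages can be combined for every finite dictionary and every $\alpha\le 1/2$. Our randomized algorithm finds atoms only through the usual greedy step. Up to logarithmic factors, it reaches the entropy rate with $k^{1+o(1)}$ greedy steps and vector operations, and its memory is linear in the sample size $m$. The exponent is optimal. For kernels of Hölder order $s\le\min\{1,d/2\}$ in $d$ variables, the learning rate $m^{-(d+2s)/(2d+2s)}$ is reached with $m^{d/(2d+2s)+o(1)}$ operations.**

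***Index Terms*— Greedy algorithm, learning theory, memory complexity, metric entropy, sparse approximation.**

## I. Introduction

LEARNING from examples usually comes down to fitting a function from a large class to $m$ noisy observations. When the class is generated by a dictionary, a greedy algorithm does this by repeatedly asking for the atom best correlated with a given vector. The relaxed greedy algorithm (RGA) shrinks its current estimator and adds the new atom. The orthogonal greedy algorithm (OGA) projects the data onto all atoms found so far. Both have squared error of order $1/k$ after $k$ steps [3], and both learn at the rate $(m/\log m)^{-1/2}$ [2].

Lin, Rong, Sun, and Xu [1] observed that smoothness of the dictionary improves the statistical part of this analysis. They sought an algorithm that avoids the time and memory demands of kernel methods, and proposed an RGA with steps capped at $\mathcal B/k$. For kernels of Hölder order $s$ in $d$ variables, their bound on the excess risk is of order

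$$\mathcal B^2\left(m^{-\frac{d+2s}{2d+2s}}+k^{-1}\right) \tag{1}$$

plus an approximation error. Smoothness appears in the first term of (1), but not in the second.

Siegel and Xu [4] later proved that OGA does profit from smoothness. If the entropy numbers of the convex hull decay like $k^{-1/2-\alpha}$, so does its error. Here $\alpha=s/d$ for Hölder kernels. This result has been sharpened and extended in [5]–[7], for methods that refit all selected atoms at every step. Without refitting, the Frank–Wolfe form of RGA can stay near the rate $1/k$ even in fixed dimension [8]. Faster rates are known under conditions on the facial geometry, sharpness, or position of the solution [9]–[11], but the constants involved are not controlled by entropy. Moreover, for some related convex problems, small memory provably forces slow convergence [12], [13].

In this paper we show that greedy approximation suffers essentially no such penalty when $\alpha\le1/2$. To our knowledge, this is the first algorithm that attains the entropy rate on arbitrary finite dictionaries with a nearly linear number of operations and polylogarithmically many stored vectors.

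Section II fixes the setting. Section III gives the algorithm and the main results, and Section IV compares costs. Section V contains the proofs, and Section VI concludes.

## II. Preliminaries

### A. Learning Framework

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$. Write

$$\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

If $f_\rho$ is the regression function, then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

We identify functions with their vectors of sample values in $H=\mathbf R^m$, with inner product $\langle u,v\rangle=m^{-1}\sum_i u_iv_i$ and norm $\|\cdot\|$. Thus $\mathcal E_{\mathbf z}(f)=\|y-f\|^2$. Theorem 1 uses only the Hilbert space structure of $H$.

### B. Greedy Algorithms and Their Cost

Let $g_1,\dots,g_n\in H$ have norm at most one. Put $D=\{\pm g_1,\dots,\pm g_n\}$ and $K=\operatorname{conv}D$. A *greedy step* at $u\in H$ returns the name and the vector of

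$$G(u)\in\arg\max_{g\in D}\langle u,g\rangle ,$$

with ties broken in a fixed order. Each of the following counts as one *operation*:

- a greedy step;
- the retrieval of a previously returned atom from its name;
- an inner product or a linear combination of two vectors;
- a draw of a standard Gaussian vector of $H$;
- a scalar operation or a draw of a random scalar.

Arithmetic is exact.

Let $e_j$ be the least radius for which $2^j$ balls cover $K$, and let

$$\kappa_j=\min_{\dim V\le j}\ \max_{g\in D}\operatorname{dist}(g,V)$$

be the Kolmogorov widths of $D$. Our rates are expressed through

$$\Theta_k=\frac1k\max\Big\{1,\ \max_{1\le j\le k}\sqrt j\,\kappa_{j-1}\Big\}. \tag{2}$$

Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We write $\chi(k)=\exp(C\sqrt{\log k\,\log\log k})=k^{o(1)}$.

## III. Multilevel RGA and Its Learning Capability

### A. Motivation

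The error of an average of atoms lies mostly in a few dominant directions of the dictionary. OGA removes that part by projection. We instead use a short list of atoms, called a design, whose covariance $\Sigma$ describes the dominant directions. Errors in those directions can be corrected at the end with small coefficients. It therefore suffices to fit the data in the weaker norm defined by $(\Sigma+\lambda)^{-1}$.

This plan raises three problems. The design must be found by greedy steps. The operator $(\Sigma+\lambda)^{-1}$ cannot be stored, and is too costly to apply at every step. Finally, $G$ is discontinuous, which obstructs acceleration. Propositions 1–3 below solve these problems.

Several ingredients are borrowed. Randomized smoothing is studied in [14], accelerated proximal loops in [15], and repeated re-estimation of gradients in [16]. Recursions over spectral scales appear in [17] and [18], and [19] uses spectral decay to accelerate stochastic quadratic minimization. Designs of small ridge leverage [20], their construction from coarse to fine scales [21], and the estimation of leverage by random projection [22] are also known.

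### B. Algorithm

The inputs are $y\in H$, a radius $\mathcal B>0$, a budget $k\ge4$, and an accuracy $\varepsilon=2^{-p}\in[1/k,1/2]$, where $k$ and $p$ are integers. Put

$$\ell=\log\big(8mnk(1+\|y\|/\mathcal B)\big).$$

By scaling, we describe the case $\mathcal B=1$. Set

$$\lambda=\varepsilon^2,\quad \Lambda=\{1,4^{-1},\dots,4^{-p}\},\quad \Gamma=k\varepsilon,\quad \gamma=\frac1{1024\,\ell},$$

$$T_0=\Big\lceil\frac{2\ell}\gamma\Big\rceil,\quad \omega=\frac1{pT_0},\quad P=\frac{1300p^2}{\gamma\omega},\quad N=\big\lceil10^4P\min\{m,2k\}\big\rceil .$$

The numbers $p$, $T_0$, $1/\omega$, and $P$ are at most $\ell^C$.

A *design* is a list of at most $N/\omega$ atoms $h_i$, stored by name. It defines

$$\Sigma u=\frac\omega N\sum_i\langle u,h_i\rangle h_i,\qquad |u|_\mu^2=\langle u,(\Sigma+\mu)^{-1}u\rangle .$$

Note that $0\preceq\Sigma\preceq I$. A *$\mu$-sketch* is a linear map $Z:H\to\mathbf R^{q_0}$, where $q_0=\lceil C\ell/\gamma^2\rceil$, such that

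$$|e|_\mu\le\|Ze\|_2\le(1+\gamma)|e|_\mu\qquad\text{for all }e\in D-D. \tag{3}$$

It is stored as $q_0$ vectors of $H$, its rows. Since $D$ is symmetric, (3) also holds for atoms.

*Step 1 (Design).* Start with the empty list. For $\mu=4^{-1},\dots,4^{-p}$ in turn, repeat the following $T_0$ times. Compute a $\mu$-sketch $Z$ for the current design by Lemma 1. Then append $G(Z^*c)$ for each of $N$ independent standard Gaussian vectors $c\in\mathbf R^{q_0}$.

*Step 2 (Smoothing).* For the final design, compute a $\mu$-sketch $Z_\mu$ for each $\mu\in\Lambda$. Collect the rows of $Z_1/2$ and of all the maps $\mu^{1/4}Z_\mu/\sqrt{4P\Gamma}$. There are $q=(p+2)q_0$ rows. Divide each by $16q$ and call the results $\zeta_1,\dots,\zeta_q$. With $\zeta(c)=\sum_i c_i\zeta_i$, define

$$A(\theta)=\int_{[0,1)^q}\max_{g\in D}\langle\theta+\zeta(c),g\rangle\,dc,\qquad F(\theta)=A(\theta)+\tfrac12\langle\theta,\Sigma\theta\rangle. \tag{4}$$

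*Step 3 (Relaxed greedy averaging).* Start from $\theta_0=0$. For $t=0,\dots,T_1$, where $T_1=\lceil2\ell\rceil+7$, run

$$f^0=0,\qquad f^j=\Big(1-\frac1j\Big)f^{j-1}+\frac1jG\big(\theta_t+\zeta(c^j)\big),\quad 1\le j\le N,$$

with fresh uniform $c^j\in[0,1)^q$. Then set

$$\hat g_t=f^N,\qquad r_t=y-\hat g_t-(\Sigma+\lambda)\theta_t,\qquad \theta_{t+1}=\operatorname{Solve}(\theta_t,r_t).$$

Here Solve is the procedure of Proposition 1, applied to (4) with $\nu=\lambda$.

*Step 4 (Correction).* Put $\hat g=\hat g_{T_1}$. Solve $(\Sigma+\lambda)\vartheta=y-\hat g$ approximately by Lemma 1. Output $f=\hat g+\Sigma\vartheta$, which is an explicit combination of named atoms.

### C. Convergence and Learning Rates

*Theorem 1:* For every dictionary $D$ and every $y\in H$, the algorithm

- performs at most $k\,\chi(k)\,\ell^C$ operations;
- stores at most $\ell^C$ vectors and $\min\{k,m\}\ell^C$ further scalars and names;
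- returns $f=\sum_i a_ig_i$ with at most $\min\{k,m\}\ell^C$ terms.

If $\varepsilon\ge\Theta_k$, then with probability at least $3/4$,

$$\|y-f\|^2+\varepsilon^2\big(\|a\|_{\ell^1}-\mathcal B\big)_+^2\le\min_{f^*\in\mathcal BK}\|y-f^*\|^2+\varepsilon^2\mathcal B^2. \tag{5}$$

In particular, if $y\in\mathcal BK$, then (5) gives $\|y-f\|\le\varepsilon\mathcal B$ and $\|a\|_{\ell^1}\le2\mathcal B$.

*Corollary 1:* Theorem 1 applies with some $\varepsilon<2\Theta_k$, and the following bounds hold.

1. For every dictionary, $\Theta_k\le k^{-1}\max\{1,\,5\max_{j\le k}je_j\}$. Hence, if $e_j\le C_0j^{-1/2-\alpha}$ with $C_0\ge1$ and $0\le\alpha\le1/2$, then
$$\Theta_k\le5C_0\,k^{-1/2-\alpha}.$$
2. Let $X=[0,1]^d$ and $g_i=\phi(z_i,\cdot)$, where $z_i\in X$ and $\phi:X\times X\to[-1,1]$ is Hölder continuous of order $0<s\le\min\{1,d/2\}$. Then $\Theta_k\le C_\phi k^{-1/2-s/d}$, where $C_\phi$ depends only on $d$, $s$, and the Hölder constant.
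3. For every dictionary, $\Theta_k\le\sqrt{\min\{k,m\}}/k$.

*Theorem 2:* In the setting of Corollary 1(2), let $\mathcal B\ge M$ and $0<\delta<1$. There is a choice of $\varepsilon$ and of $k\le C_\phi m^{d/(2d+2s)}$ such that the best of $\lceil\log(3/\delta)\rceil$ runs, as measured by the left side of (5), satisfies

$$\mathcal E(f)-\mathcal E(f_\rho)\le4\min_{f^*\in\mathcal BK}\|f^*-f_\rho\|_\rho^2+C_\phi\mathcal B^2\Big(m^{-\frac{d+2s}{2d+2s}}+\frac{\log(3/\delta)}m\Big)$$

with probability at least $1-\delta$. Here $K$ is the convex hull of the atoms as functions on $X$. If the prescribed $\varepsilon$ exceeds $1/2$, we take $f=0$.

Each atom in an expansion costs at least one operation. The next result therefore shows that the exponents in Corollary 1(1) and 1(2) are optimal, even with unlimited memory.

*Theorem 3:*

1. Let $0<\varepsilon\le1$. If every $y\in K$ is within $\varepsilon$ of a $k$-term expansion with $\|a\|_{\ell^1}\le2$, then $e_j\le2\varepsilon$ for all $j\ge k\log_2(5nk/\varepsilon)$.
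2. For every $k$ there are a dictionary as in Corollary 1(2), with Hölder constant one, a set of inputs, and a vector $y\in K$ whose distance from every $k$-term expansion is at least $c_dk^{-1/2-s/d}$, where $c_d>0$.

*Remark 1:* The left side of (5) is computable. Keeping the best of $\lceil\log(1/\delta)\rceil$ independent runs raises the confidence to $1-\delta$.

*Remark 2:* The cost bounds hold whether or not $\varepsilon\ge\Theta_k$. One can therefore try all dyadic $\varepsilon\in[1/k,1/2]$ and keep the smallest training error. This gives excess training error at most $4\mathcal B^2\Theta_k^2$ without any knowledge of the dictionary's smoothness.

*Remark 3:* Unlike [1], we do not divide atoms by their empirical norms, and we assume Hölder continuity in both variables. The symmetric kernels listed in [1] satisfy this assumption. As in [1], the output is not truncated.

## IV. Comparison of Costs

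Table I lists the guarantees for reaching squared error $k^{-1-2s/d}$ in the setting of Corollary 1(2). These are operation counts, and we report no simulations.

TABLE I

COST OF REACHING THE ENTROPY RATE, UP TO LOGARITHMIC FACTORS

| Method | Greedy steps | Other vector operations | Stored vectors | Terms |
|---|---|---|---|---|
| RGA [1], [2] | $k^{1+2s/d}$ | $k^{1+2s/d}$ | $1$ | $k^{1+2s/d}$ |
| OGA [4], [5] | $k$ | $k^2$ | $k$ | $k$ |
| Theorem 1 | $k^{1+o(1)}$ | $k^{1+o(1)}$ | $1$ | $k$ |

OGA can store a triangular factor with about $k^2$ entries in place of its $k$ vectors. For Lipschitz kernels in the plane, the guarantees for RGA and OGA both require about $m^{2/3}$ vector operations to reach the learning rate $m^{-2/3}$. Theorem 2 requires $m^{1/3+o(1)}$ when $n$ is polynomial in $m$.

Two qualifications apply. First, the comparison treats the greedy step as a black box. If arbitrary combinations of all $n$ atoms are equally cheap, ordinary accelerated methods are available. Second, when $k^2\lesssim m$, as in Theorem 2, random projections [23] offer another way to reduce the cost of refitting. That approach still stores about $k^2$ numbers, whereas Theorem 1 holds for every relation between $k$ and $m$.

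## V. Proofs

The proof of Theorem 1 has five parts: the solver, the sketches, the design, the smoothing, and the final estimate. The remaining statements are proved in Section V-F.

We take $\mathcal B=1$. All loops have predetermined lengths, so we may assume $\varepsilon\ge\Theta_k$ in the analysis. Define

$$\mathcal N(\mu)=\min\{m,2\Gamma/\sqrt\mu\},\qquad [u]_\nu^2=\sup_{\mu\ge\nu}\sqrt\mu\,|u|_\mu^2 .$$

Since $|u|_\mu$ decreases in $\mu$ and $\Sigma\preceq I$, for $\nu\in\Lambda$ we have

$$\|u\|^2\le2|u|_1^2,\qquad [u]_\nu^2\le2\max_{\mu\in\Lambda,\ \mu\ge\nu}\sqrt\mu\,|u|_\mu^2 . \tag{6}$$

Suppose $S=\sum_g\pi_g\,g\otimes g$, with nonnegative weights of sum at most one. Then

$$\operatorname{tr}S(S+\mu)^{-1}\le\mathcal N(\mu),\qquad\mu\in\Lambda. \tag{7}$$

Indeed, take $j=\lceil\Gamma/\sqrt\mu\rceil\le k$. The eigenvalues of $S$ after the first $j-1$ sum to at most $\kappa_{j-1}^2\le\Gamma^2/j$. The trace in (7) is thus at most $j-1+\Gamma^2/(j\mu)\le2\Gamma/\sqrt\mu$. It is also at most $m$.

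We write $\operatorname{rms}Y=(\mathbf EY^2)^{1/2}$.

### A. Multilevel Solver

*Proposition 1:* Let $k^{-2}\le\nu\le1$, $L\ge2$, $V\ge1$, and $\tau\ge0$. Let $F$ have an $L$-Lipschitz gradient, and suppose that $F(\theta)-\frac12\langle\theta,\Sigma\theta\rangle$ is convex. Put $\Phi_\mu(\theta)=\nabla F(\theta)+\mu\theta$. Assume that for any $\theta,\theta'$ one can draw a vector $\Delta$ with

$$\mathbf E\Delta=\nabla F(\theta')-\nabla F(\theta),\qquad \mathbf E[\Delta]_\nu^2\le V\big(\langle\theta'-\theta,\mathbf E\Delta\rangle+\tau^2\big). \tag{8}$$

Then there is a procedure $\operatorname{Solve}(\theta,r)$ whose output $\theta'$ satisfies

$$\operatorname{rms}\big|\Phi_\nu(\theta')-\Phi_\nu(\theta)-r\big|_\nu\le\tfrac12|r|_\nu+(Lk)^C\tau .$$

It uses at most $L^C\chi(k)V/\sqrt\nu$ draws and further operations, and stores at most $C\log(Lk)$ vectors.

*Proof:* If $v=\theta'-\theta$ and $u=\Phi_\mu(\theta')-\Phi_\mu(\theta)$, then convexity and the Cauchy–Schwarz inequality give

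$$\langle v,(\Sigma+\mu)v\rangle\le\langle v,u\rangle\le|u|_\mu^2. \tag{9}$$

Put $R=16\exp(\sqrt{\log k\log\log k})$. Let $l_*$ be the least integer with $\nu R^{2l_*}\ge2LR^6$, and set $\mu_l=\nu R^{2(l_*-l)}$. We construct procedures $S_l$, $0\le l\le l_*$, such that for all $\theta,r$ the output $\theta'=S_l(\theta,r)$ satisfies

$$\operatorname{rms}\big|\Phi_{\mu_l}(\theta')-\Phi_{\mu_l}(\theta)-r\big|_{\mu_l}\le R^{-6}|r|_{\mu_l}+R^{3l}\tau. \tag{10}$$

Take $S_0(\theta,r)=\theta+r/\mu_0$. Its error is at most $L\|r\|\mu_0^{-3/2}\le\sqrt2\,(L/\mu_0)|r|_{\mu_0}$, which gives (10).

Suppose $S_{l-1}$ is given. Write $\mu=\mu_{l-1}$, $\mu'=\mu/R^2$, and $\tau'=R^{3(l-1)}\tau$.

*Coarse step.* Fix $\theta,r$ and put $a=|r|_{\mu'}$. Let $J(u)$ be defined by $\Phi_\mu(\theta+J(u))-\Phi_\mu(\theta)=u$. As the inverse of the gradient of a $\mu$-strongly convex function, $J$ is the gradient of a convex function and is $1/\mu$-Lipschitz. Consequently,

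$$\nabla\Psi(z)=z-\frac{\mu-\mu'}{\sqrt\mu}\,J(r+\sqrt\mu\,z)$$

defines an $R^{-2}$-strongly convex function $\Psi$ with $1$-Lipschitz gradient. By (9), $\|\nabla\Psi(0)\|\le a$. Its minimizer therefore satisfies $\|z^*\|\le R^2a$.

We approximate $\nabla\Psi(z)$ by a vector $\tilde\nabla(z)$, obtained by replacing $J(u)$ with $S_{l-1}(\theta,u)-\theta$. The replacement equals $J(u+\Xi)$, where, conditionally on the past,

$$\operatorname{rms}|\Xi|_\mu\le R^{-6}(a+\|z\|)+\tau'.$$

By (9), $\|\tilde\nabla(z)-\nabla\Psi(z)\|\le|\Xi|_\mu$.

Starting from $x=v=0$, run $T=\lceil16R\log R\rceil$ steps of Nesterov's iteration

$$z=\frac{Rx+v}{R+1},\qquad x^+=z-\tilde\nabla(z),\qquad v^+=\Big(1-\frac1R\Big)v+\frac zR-R\,\tilde\nabla(z).$$

Let

$$W^2=\Psi(x)-\Psi(z^*)+\frac{\|v-z^*\|^2}{2R^2}.$$

With the exact gradient, one step from any state multiplies $W^2$ by at most $1-1/R$ [24, Ch. 4]. The function $\sqrt{\Psi-\Psi(z^*)}$ is $2^{-1/2}$-Lipschitz, because $\|\nabla\Psi\|^2\le2(\Psi-\Psi(z^*))$. Hence the inexact step satisfies

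$$W^+\le\Big(1-\frac1{2R}\Big)W+|\Xi|_\mu .$$

Initially $W\le Ra$. Each of $\|x\|,\|v\|,\|z\|$ is at most $R^2a+\sqrt2RW$. Thus a call at $z$ or at $x$ has

$$\operatorname{rms}|\Xi|_\mu\le2R^{-4}a+\frac{\operatorname{rms}W}{4R}+\tau'. \tag{11}$$

Summing the resulting recursion gives $\operatorname{rms}W\le9R^{-3}a+4R\tau'$ after $T$ steps.

Now output $\theta'=S_{l-1}(\theta,r+\sqrt\mu\,x)$. With $\Xi$ and $\tilde\nabla(x)$ taken from this last call,

$$\Phi_{\mu'}(\theta')-\Phi_{\mu'}(\theta)-r=\sqrt\mu\,\tilde\nabla(x)+\Xi .$$

The $|\cdot|_{\mu'}$-norm of the right side is at most $\sqrt2RW+2R|\Xi|_\mu$. Using (11) and $R\ge16$, we obtain

$$\operatorname{rms}\big|\Phi_{\mu'}(\theta')-\Phi_{\mu'}(\theta)-r\big|_{\mu'}\le\tfrac18|r|_{\mu'}+9R^2\tau'. \tag{12}$$

*Refinement.* Start from $\theta^0=\theta$ and $r^0=r$. For $0\le i<I=\lceil5\log R\rceil$, apply the coarse step to $(\theta^i,r^i)$. Call its output $\theta^{i+1}$ and its error in (12) $\Xi^i$. Let $\bar\Delta^i$ be the mean of

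$$b=\lceil100VR^{12}/\sqrt{\mu'}\rceil$$

independent draws for the pair $(\theta^i,\theta^{i+1})$, and set

$$r^{i+1}=r^i-\bar\Delta^i-\mu'(\theta^{i+1}-\theta^i).$$

If $\xi^i$ is the sampling error of $\bar\Delta^i$, then $r^{i+1}=-\Xi^i-\xi^i$.

Put $a_i=\operatorname{rms}|r^i|_{\mu'}$. By (8), (9), and (12),

$$\operatorname{rms}|\xi^i|_{\mu'}\le\frac{R^{-6}}{10}\Big(\frac98a_i+9R^2\tau'+\tau\Big)\le\frac{R^{-6}}8a_i+\tau'.$$

Hence $a_{i+1}\le a_i/4+10R^2\tau'$, and $a_i\le4^{-i}a_0+14R^2\tau'$.

Define $S_l(\theta,r)=\theta^I$. Telescoping gives

$$\Phi_{\mu'}(\theta^I)-\Phi_{\mu'}(\theta)-r=-r^I-\sum_{i<I}\xi^i .$$

The root mean square norm of this vector is at most

$$\big(4^{-I}+R^{-6}/6\big)a_0+(14R^2+2I)\tau'\le R^{-6}a_0+R^3\tau'.$$

This proves (10). Take $\operatorname{Solve}=S_{l_*}$. The error bound follows because $R^{l_*}\le R^4\sqrt{2L/\nu}\le(Lk)^C$.

*Cost.* Each level stores a bounded number of vectors and calls the level below at most $CR\log^2R$ times. A call at level $l$ also makes at most $I(1+100VR^{12}R^{l-l_*}/\sqrt\nu)$ draws. The total is at most

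$$(C\log^2R)^{l_*+1}\big(R^{l_*}+VR^{12}/\sqrt\nu\big).$$

Since $l_*\le4+\log(k\sqrt{2L})/\log R$, this is at most $L^C\chi(k)V/\sqrt\nu$. ∎

### B. Linear Systems and Sketches

*Lemma 1:* Let $\mu\in\Lambda$, and suppose that the current design satisfies $\max_{g\in D}[g]_\mu^2\le16P\Gamma$.

1. For every $r\in H$ and integer $t\ge1$, one can compute in $tk\chi(k)\ell^C$ operations a vector $\vartheta$ with $\operatorname{rms}|(\Sigma+\mu)\vartheta-r|_\mu\le2^{-t}|r|_\mu$.
2. One can compute a $\mu$-sketch in $k\chi(k)\ell^C$ operations, with failure probability at most $\omega/60$.

Both procedures store at most $\ell^C$ vectors.

*Proof:* Pick each entry $h$ of the design with probability $\omega/N$, and take $h=0$ with the remaining probability. Set

$$\Delta_\Sigma=\langle\theta'-\theta,h\rangle h. \tag{13}$$

This satisfies (8) for $F(\theta)=\frac12\langle\theta,\Sigma\theta\rangle$, with $\nu=\mu$, $V=16P\Gamma$, and $\tau=0$. Apply Proposition 1 with $L=2$ a total of $t$ times. Between calls, recompute the residual exactly by a pass through the design. Since $\Gamma/\sqrt\mu\le k$, part 1 follows.

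For part 2, draw $q_0$ independent copies of

$$r=\sqrt{\omega/N}\sum_i\xi_ih_i+\sqrt\mu\,\xi,$$

where $\xi_i\in\mathbf R$ and $\xi\in H$ are independent standard Gaussians. Then $\langle(\Sigma+\mu)^{-1}r,e\rangle$ is Gaussian with variance $|e|_\mu^2$, and $\mathbf E|r|_\mu^2=m$.

The mean of $q_0$ squared standard Gaussians differs from one by more than $\gamma/8$ with probability at most $2e^{-q_0\gamma^2/512}$. Take a union bound over the at most $4n^2$ differences $e$. Outside an event of probability $\omega/120$, the quadratic mean of the $q_0$ inner products is within $(\gamma/8)|e|_\mu$ of $|e|_\mu$ for every $e$.

By part 1 with $t=\lceil C\ell\rceil$ and Markov's inequality, all $q_0$ systems are solved with residual norm at most $\gamma/8$, outside another event of probability $\omega/120$. This changes each inner product by at most $(\gamma/8)|e|_\mu$. Dividing the computed solutions by $(1-\gamma/4)\sqrt{q_0}$ gives (3). ∎

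### C. Design Estimate

We use the Sudakov–Fernique inequality in the following form [25]. If $(X_g)$ and $(Y_g)$ are finite centered Gaussian families with $\mathbf E(X_g-X_{g'})^2\le\mathbf E(Y_g-Y_{g'})^2$ for all $g,g'$, then

$$\mathbf E\max_g(X_g+b_g)\le\mathbf E\max_g(Y_g+b_g)$$

for all constants $b_g$.

Fix $\mu\in\Lambda$ and put

$$w(\Sigma)=\mathbf E\max_{g\in D}\langle\xi,g\rangle,\qquad \xi\sim N\big(0,(\Sigma+\mu)^{-1}\big).$$

Since $D$ is symmetric and has at most $2n$ elements,

$$\sqrt{2/\pi}\,\max_g|g|_\mu\le w(\Sigma)\le\sqrt{2\ell}\,\max_g|g|_\mu. \tag{14}$$

*Lemma 2:* Suppose that $Z$ is a $\mu$-sketch and $\max_g|g|_\mu^2\le N$. Let $\Sigma'$ be the design operator after one round of Step 1. Then

$$\mathbf Ew(\Sigma')\le(1-\gamma)w(\Sigma)+\gamma w_*,\qquad w_*=\sqrt{\frac{\mathcal N(\mu)}{2\gamma\omega}} .$$

*Proof:* Let $h_1,\dots,h_N$ be the new atoms and $h_0$ another independent draw from the same distribution. Put

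$$\psi(g)=\langle g,(\Sigma'+\mu)^{-1}g\rangle^{1/2},\qquad\bar\psi=\mathbf E_{h_0}\psi(h_0).$$

We first bound $\bar\psi$. Let $u=(\omega/N)\psi(h_0)^2\le1$ and $S=(\omega/N)\sum_{i=0}^Nh_i\otimes h_i$. The Sherman–Morrison formula, exchangeability, and (7) give

$$\mathbf E\frac u{1+u}=\frac{\mathbf E\operatorname{tr}S(\Sigma+S+\mu)^{-1}}{N+1}\le\frac{\mathcal N(\mu)}N .$$

It follows that

$$\mathbf E\bar\psi\le\sqrt{2\mathcal N(\mu)/\omega}. \tag{15}$$

We now pass from a typical sampled atom to the whole dictionary. Condition on $h_1,\dots,h_N$, and abbreviate $w=w(\Sigma)$ and $w'=w(\Sigma')$. For a standard Gaussian $c$, set

$$X_g=\langle Z^*c,g\rangle,\qquad \varphi(t)=\mathbf E\max_g\big(X_g+t\psi(g)\big).$$

The function $b(t)=\varphi(t)-\varphi(0)-t\bar\psi$ is convex and nonnegative, and it vanishes at zero. By (3) and Gaussian comparison, $\varphi(0)\le(1+\gamma)w$.

We also have $|\psi(g)-\psi(g')|\le|g-g'|_\mu\le\|Z(g-g')\|_2$. For an independent standard Gaussian scalar $\xi$, comparison therefore gives $\mathbf E\varphi(t\xi)\le\sqrt{1+t^2}\,\varphi(0)$. Since $\mathbf P(\xi\ge1)\ge1/8$, for $t>0$ we obtain

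$$b(t)\le8\,\mathbf Eb(t\xi)\le4t^2\varphi(0).$$

Let $(X'_g)$ be the Gaussian family defining $w'$, and let $g^*$ maximize it. A third comparison gives

$$w'+t\,\mathbf E\psi(g^*)\le\varphi(t)\le(1+4t^2)(1+\gamma)w+t\bar\psi. \tag{16}$$

Each $X'_g$ has standard deviation $\psi(g)$, which is at most $2w'$ by (14). Hence

$$w'-2\sqrt\ell\,\mathbf E\psi(g^*)\le\sum_g\mathbf E\big(X'_g-2\sqrt\ell\,\psi(g)\big)_+\le4ne^{-2\ell}w'\le w'/2 .$$

Thus $\mathbf E\psi(g^*)\ge w'/(4\sqrt\ell)$. Taking $t=\sqrt\gamma/2$ in (16) yields

$$(1+4\gamma)w'\le(1+\gamma)^2w+\tfrac12\sqrt\gamma\,\bar\psi .$$

Now use $(1+\gamma)^2\le(1-\gamma)(1+4\gamma)$, take expectations, and apply (15). ∎

*Proposition 2:* With probability at least $9/10$, all sketches in Steps 1 and 2 satisfy (3), and the final design satisfies

$$\max_{g\in D}|g|_\mu^2\le P\mathcal N(\mu)\qquad\text{for all }\mu\in\Lambda. \tag{17}$$

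*Proof:* The bound is trivial for $\mu=1$, and appending atoms decreases every $|g|_\mu$. Suppose it holds for all elements of $\Lambda$ that are at least $4\mu$. Throughout the stage with parameter $\mu$, we then have

$$|g|_\mu^2\le4|g|_{4\mu}^2\le4P\mathcal N(\mu)\le N,$$

and $[g]_\mu^2\le16P\Gamma$ by (6). Thus Lemmas 1 and 2 apply.

Let $w_t$ be the value of $w(\Sigma)$ after $t$ rounds of this stage, multiplied by the indicator that no sketch has failed so far. Then $w_0\le\sqrt{2\ell}\,k\le e^{2\ell}$, and

$$\mathbf Ew_{t+1}\le(1-\gamma)\mathbf Ew_t+\gamma w_* .$$

Hence $\mathbf Ew_{T_0}\le1+w_*\le2w_*$. By Markov's inequality, $w_{T_0}\le40pw_*$ outside an event of probability $1/(20p)$. If no sketch has failed, (14) then gives (17) for $\mu$.

There are $p$ stages and at most $3/\omega$ sketches. The probability of any failure is therefore at most $1/20+1/20$. ∎

### D. Smoothing Estimate

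From now on we condition on the event of Proposition 2. Put $|e|_\zeta=\max_i|\langle\zeta_i,e\rangle|$ and $L_0=8Pq_0(16q)^2\le\ell^C$. The scaling in Step 2, together with (3), (6), and (17), gives

$$\sum_i|\langle\zeta_i,g\rangle|\le\frac1{16},\qquad\|e\|^2\le L_0|e|_\zeta^2,\qquad[e]_\lambda^2\le L_0\Gamma|e|_\zeta^2 \tag{18}$$

for $g\in D$ and $e\in D-D$.

In particular, for fixed $\theta$, ties between distinct vectors in (4) occur only on finitely many hyperplanes in $c$. Thus $A$ is convex and differentiable, with

$$\nabla A(\theta)=\int G(\theta+\zeta(c))\,dc .$$

Using the same uniform $c$ at $\theta$ and $\theta'$ gives an unbiased estimate of the gradient difference. Its variance can be of first order in $\theta'-\theta$, which is too large for (8). We reduce it by sampling $c$ near the places where the greedy choice changes.

*Proposition 3:* The gradient of $A$ is $8qL_0$-Lipschitz. Let $0<\tau<1$ and $J=1+\lceil2\log_2(1/\tau)\rceil$. For any $\theta,\theta'$, one can draw in $CqJ$ operations a vector $\Delta_A$ with mean $\nabla A(\theta')-\nabla A(\theta)$ and

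$$\mathbf E[\Delta_A]_\lambda^2\le48qJL_0\Gamma\big(\langle\theta'-\theta,\mathbf E\Delta_A\rangle+\tau^2\big).$$

*Proof:* Put $v=\theta'-\theta$ and $e(c)=G(\theta'+\zeta(c))-G(\theta+\zeta(c))$. Let $\sigma_i(c;x)$ be the value of $\langle\zeta_i,G(\theta+\zeta(c))\rangle$ when $c_i$ is replaced by $x\in\mathbf R$. Optimality of $G$ shows that $\langle v,e(c)\rangle\ge0$ and that $\sigma_i$ is nondecreasing in $x$. Also $|\sigma_i|\le1/2$.

*A change of atom forces a change of slope.* Fix $c$ with $e=e(c)\ne0$, and let $i$ attain $|e|_\zeta$. We claim that

$$\sigma_i(c;c_i+t)-\sigma_i(c;c_i-t)\ge\tfrac12|e|_\zeta\qquad\text{if }t>0\text{ and }t\ge\frac{2\langle v,e\rangle}{|e|_\zeta}. \tag{19}$$

Write $u=\theta+\zeta(c)$, $g=G(u)$, and $g'=G(u+v)$. Suppose $\langle\zeta_i,e\rangle>0$, and put $\tilde g=G(u+t\zeta_i)$. Optimality of $g$, $\tilde g$, and $g'$, in that order, gives

$$t\langle\zeta_i,\tilde g-g\rangle\ge\langle u+t\zeta_i,\tilde g-g\rangle\ge\langle u+t\zeta_i,e\rangle\ge t|e|_\zeta-\langle v,e\rangle .$$

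Monotonicity of $\sigma_i$ now gives (19). If $\langle\zeta_i,e\rangle<0$, use $u-t\zeta_i$ instead.

*Lipschitz bound.* By (18), for $v\ne0$ the value $t=2\sqrt{L_0}\|v\|$ is admissible in (19) for every $c$. For each $i$, the integral over $c_i$ of the left side of (19) is at most $2t$. Therefore

$$\|\nabla A(\theta')-\nabla A(\theta)\|\le\sqrt{L_0}\int|e(c)|_\zeta\,dc\le4qt\sqrt{L_0}=8qL_0\|v\| .$$

*Sampling rule.* With probability $1/2$, draw $c$ uniformly. Otherwise do the following.

1. Draw $i\in\{1,\dots,q\}$, $j\in\{0,\dots,J-1\}$, all coordinates of $c$ other than $c_i$, and $U\in[-1/2,1/2]$, independently and uniformly.
2. Return zero unless $\sigma_i(c;-1)<U\le\sigma_i(c;3)$.
3. Bisect $[-1,3]$ to find the dyadic interval $[x,x+2^{-j}]$ with $\sigma_i(c;x)<U\le\sigma_i(c;x+2^{-j})$.
4. Draw $c_i$ uniformly from the concentric interval of three times the length. Return zero unless $c_i\in[0,1)$.

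For $c\in[0,1)^q$, let $o_{ij}(c)$ be the increment of $\sigma_i(c;\cdot)$ over the triple of the dyadic interval of length $2^{-j}$ containing $c_i$. The rule produces $c$ with subprobability density

$$\varpi(c)=\frac12+\frac1{6qJ}\sum_{i,j}2^jo_{ij}(c).$$

This density can be evaluated with $2qJ$ greedy steps. Return $\Delta_A=e(c)/\varpi(c)$, which is unbiased.

*Second moment.* Fix $c$ and $i$ as in (19). Put $\beta=\langle v,e\rangle+\tau^2$ and $t_0=2\beta/|e|_\zeta$. Since $|e|_\zeta\le1$, we have $t_0\ge2\tau^2$.

If $t_0\le1$, there is $0\le j<J$ with $t_0\le2^{-j}<2t_0$. Then (19) gives $o_{ij}(c)\ge|e|_\zeta/2$, so

$$\varpi(c)\ge\frac{|e|_\zeta^2}{48qJ\beta}.$$

If $t_0>1$, then $|e|_\zeta^2\le2\beta$, and the same bound follows from $\varpi\ge1/2$. By (18),

$$\mathbf E[\Delta_A]_\lambda^2=\int\frac{[e(c)]_\lambda^2}{\varpi(c)}\,dc\le48qJL_0\Gamma\int\big(\langle v,e(c)\rangle+\tau^2\big)\,dc .$$

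This is the stated bound. ∎

### E. Final Derivation of the Error Estimate

*Proof of Theorem 1:* The function $F$ in (4) has an $L$-Lipschitz gradient with $L=8qL_0+1\le\ell^C$. Choose $\tau$ so that the additive term in Proposition 1 equals $1/100$. Then $J\le C\ell$ in Proposition 3. The sum of $\Delta_A$ and the vector (13) satisfies (8) with $\nu=\lambda$ and $V=\ell^C\Gamma$.

Since $\Gamma/\sqrt\lambda=k$, each call of Solve costs at most $k\chi(k)\ell^C$ operations. The whole algorithm makes at most $\ell^C$ solver calls, sketches, and passes through lists of length at most $\min\{k,m\}\ell^C$. This proves the bounds on operations, storage, and sparsity.

Let $\xi_t=\hat g_t-\nabla A(\theta_t)$. By (17) and the choice of $N$, $\operatorname{rms}|\xi_t|_\lambda\le1/100$. Let $\Xi_t=\Phi_\lambda(\theta_{t+1})-\Phi_\lambda(\theta_t)-r_t$. Since $r_t=y-\Phi_\lambda(\theta_t)-\xi_t$, we have

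$$r_{t+1}=\xi_t-\xi_{t+1}-\Xi_t,\qquad\operatorname{rms}|r_{t+1}|_\lambda\le\tfrac12\operatorname{rms}|r_t|_\lambda+0.03 .$$

Also $|r_0|_\lambda\le(\|y\|+1)/\varepsilon\le e^\ell$. Hence $\operatorname{rms}|r_{T_1}|_\lambda\le0.07$, and $|r_{T_1}|_\lambda\le1/4$ with probability at least $9/10$. Assume this event, and drop the index $T_1$.

Every atom averaged in $\hat g$ maximizes $\langle\theta,\cdot\rangle$ over $D$ to within $1/8$, by (18). So $\langle\theta,f^*-\hat g\rangle\le1/8$ for all $f^*\in K$. Using $y-\hat g=(\Sigma+\lambda)\theta+r$ and completing the square, we get

$$|y-f^*|_\lambda^2\ge|y-\hat g|_\lambda^2-2\langle\theta,f^*-\hat g\rangle-|r|_\lambda^2 .$$

It follows that

$$\lambda|y-\hat g|_\lambda^2\le\|y-f^*\|^2+\tfrac5{16}\lambda. \tag{20}$$

In Step 4, use Lemma 1(1) with $t=\lceil C\ell\rceil$. With probability at least $19/20$, the residual has $|\cdot|_\lambda$-norm at most $\varepsilon/2$. The quadratic

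$$Q(\vartheta)=\|y-\hat g-\Sigma\vartheta\|^2+\lambda\langle\vartheta,\Sigma\vartheta\rangle$$

takes its minimum value $\lambda|y-\hat g|_\lambda^2$ at $\vartheta^*=(\Sigma+\lambda)^{-1}(y-\hat g)$. Since $\Sigma\preceq I$,

$$Q(\vartheta)-Q(\vartheta^*)=\langle\vartheta-\vartheta^*,\Sigma(\Sigma+\lambda)(\vartheta-\vartheta^*)\rangle\le\lambda/4. \tag{21}$$

The coefficients of $\hat g$ have absolute sum at most one. By the Cauchy–Schwarz inequality, those of $\Sigma\vartheta$ have absolute sum at most $\langle\vartheta,\Sigma\vartheta\rangle^{1/2}$. The left side of (5) is therefore at most $Q(\vartheta)$, and (20) and (21) prove (5).

The total failure probability is at most $1/10+1/10+1/20=1/4$. ∎

### F. Consequences and Lower Bounds

*Proof of Corollary 1:* Part 3 follows from $\kappa_j\le1$ and $\kappa_m=0$. In particular $1/k\le\Theta_k\le1/2$, so a suitable dyadic $\varepsilon$ exists.

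For part 1 we use the volume argument of [5]. If $\kappa_{j-1}>0$, choose $j$ atoms successively, each at distance at least $\kappa_{j-1}$ from the span of its predecessors. Their absolutely convex hull has $j$-dimensional volume at least $(2\kappa_{j-1})^j/j!$. It is covered by $2^j$ balls of radius $e_j$, and the unit ball of $\mathbf R^j$ has volume at most $(2\pi e/j)^{j/2}$. Thus $\kappa_{j-1}\le5\sqrt j\,e_j$.

For part 2, split $X$ into at most $j$ cubes of diameter $C_dj^{-1/d}$, and take one kernel section from each. Their span shows that $\kappa_j\le C_\phi j^{-s/d}$. Insert this in (2). ∎

*Proof of Theorem 2:* Put $\beta=(d+2s)/(2d+2s)$. By [26], the empirical $l^2$ entropy at scale $u$ of the absolutely convex hull of the kernel sections is at most $C_\phi u^{-2d/(d+2s)}$. Combined with the concentration inequality of [27], as in the proof of [1, Proposition 3], this gives the following. For each $R\ge M$ and $t>0$, with probability at least $1-e^{-t}$, all $f\in RK$ satisfy

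$$\mathcal E(f)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)+C_\phi R^2(m^{-\beta}+t/m). \tag{22}$$

Let $\eta=m^{-\beta}+\log(3/\delta)/m$. Choose a dyadic $\varepsilon$ with $C_1\eta\le\varepsilon^2<4C_1\eta$, where $C_1\ge1$ is fixed below. If $\varepsilon>1/2$, the claim holds for $f=0$. Otherwise take $k=\lceil C_\phi\varepsilon^{-2d/(d+2s)}\rceil\ge4$, with the constant large enough that $\Theta_k\le\varepsilon$.

By Remark 1, (5) holds with probability at least $1-\delta/3$. Comparison with $f^*=0$ gives $\|a\|_{\ell^1}\le(2+\sqrt m)\mathcal B$. Apply (22) to the $O(\log 2m)$ radii $2^i\mathcal B$ that cover this range, with total failure probability $\delta/3$. This gives

$$\mathcal E(f)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)+C_2\eta\big(\mathcal B^2+(\|a\|_{\ell^1}-\mathcal B)_+^2\big),$$

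where $C_2$ does not depend on $C_1$.

Let $f^*$ minimize $\|f^*-f_\rho\|_\rho$ over $\mathcal BK$. Bernstein's inequality gives, with probability at least $1-\delta/3$,

$$\mathcal E_{\mathbf z}(f^*)-\mathcal E_{\mathbf z}(f_\rho)\le2\|f^*-f_\rho\|_\rho^2+C\mathcal B^2\log(3/\delta)/m .$$

Take $C_1\ge C_2$. The penalty in (5) then absorbs the term involving $\|a\|_{\ell^1}$, and the theorem follows. ∎

*Proof of Theorem 3:* For part 1, round each coefficient toward zero to a multiple of $\varepsilon/k$. The resulting expansions form a $2\varepsilon$-net of $K$ with at most $(5nk/\varepsilon)^k$ elements.

For part 2, let $n$ be a power of two with $2k\le n<4k$. Choose $z_1,\dots,z_n\in X$ at mutual distance at least $u=c_dn^{-1/d}\le1$. With a Hadamard matrix $(H_{ij})$, prescribe

$$\phi(z_i,z_j)=\tfrac12u^sH_{ij}.$$

These values have Hölder constant at most one. They extend to $X\times X$ with the same constant and with $|\phi|\le1$, by McShane's formula and truncation.

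On the inputs $x_j=z_j$, the atoms are orthogonal and have norm $u^s/2$. Their mean is at distance $u^s\sqrt{n-k}/(2n)$ from the span of any $k$ of them, which is the required order. ∎

## VI. Concluding Remarks

The term $k^{-1}$ in (1) is not a necessary price for cheap steps and small memory. For $2s\le d$ it can be replaced by the optimal $k^{-1-2s/d}$, with $k^{1+o(1)}$ operations and nearly linear storage. The same algorithm attains the entropy rate on every finite dictionary whenever that rate is a power no faster than $1/k$. Even without smoothness, its squared error is of order $m/k^2$ once $k$ exceeds $m$.

*Remark 4:* Theorem 1 is a statement about complexity. Its logarithmic factors are large, it assumes exact greedy steps and exact arithmetic, and it controls the coefficient norm by the penalty in (5) rather than by a hard constraint. We make no claim about practical running time.

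*Remark 5:* For $\alpha>1/2$, our error bound saturates at order $1/k$, while OGA is faster. For the Hölder exponents $s\le1$ of [1], this happens only when $d=1$ and $s>1/2$. We do not know whether small memory forces this saturation, or whether the factor $\chi(k)$ can be removed.

## References

[1] S. Lin, Y. Rong, X. Sun, and Z. Xu, "Learning capability of relaxed greedy algorithms," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 10, 2013.

[2] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[3] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[4] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," *Math. Models Methods Appl. Sci.*, vol. 34, 2024.

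[6] "Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces," arXiv:2612.28766, 2026.

[7] "Greedy kernel quadrature: Entropy-based rates and optimal convergence of sequential Bayesian quadrature," arXiv:2612.30488, 2026.

[8] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM J. Control*, vol. 6, 1968.

[9] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants," in *Proc. NeurIPS*, 2015.

[10] S. Pokutta, "Frank–Wolfe beyond 1/t convergence," arXiv:2604.28006, 2026.

[11] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

[13] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. FOCS*, 2024.

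[14] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, 2012.

[15] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[16] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Proc. COLT*, 2015.

[17] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," in *Proc. COLT*, 2022.

[18] M. Dereziński and A. Sidford, "Approaching optimality for solving dense linear systems with low-rank structure," preprint, 2025.

[19] D. Yarotsky, "Corner gradient descent," preprint, 2025.

[20] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *J. Mach. Learn. Res.*, vol. 18, 2017.

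[21] A. Rudi, D. Calandriello, L. Carratino, and L. Rosasco, "On fast leverage score sampling and optimal learning," in *Proc. NeurIPS*, 2018.

[22] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[23] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, vol. 17, 2016.

[24] A. d'Aspremont, D. Scieur, and A. Taylor, "Acceleration methods," *Found. Trends Optim.*, vol. 5, 2021.

[25] R. A. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, vol. 128, 2000.

[26] L. Shi, Y. L. Feng, and D. X. Zhou, "Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces," *Appl. Comput. Harmon. Anal.*, vol. 31, pp. 286–302, 2011.

[27] Q. Wu, Y. Ying, and D. X. Zhou, "Multi-kernel regularized classifiers," *J. Complexity*, vol. 23, pp. 108–134, 2007.
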